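# Certified Clustering with Penalties and the Stability Threshold in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Khodamoradi, Mansouri and Zilles (2025) solve $(1+\varepsilon)$-stable instances of $k$-Means and $k$-Median with penalties in doubling dimension $d$, in polynomial time of degree $d^{O(d)}\varepsilon^{-O(d/\varepsilon)}$. We give a deterministic algorithm that runs in time $2^{\tilde O(\varepsilon^{-d})}$ times a polynomial of fixed degree. On *every* instance, stable or not, it returns an exact optimum of a $(1+\varepsilon)$-perturbation of the input. It therefore solves stable instances exactly. On almost stable instances it finds a solution close to the optimum in both cost and structure, which settles their open problem.

We also show that the exponent $d$ cannot be lowered under the Exponential Time Hypothesis (ETH), even for stable instances without penalties. In particular, $(1+(\log n)^{-c})$-stable instances can be solved in polynomial time for every $c<1/d$ and, under ETH, for no $c>1/d$.

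## 1 Introduction

Objectives such as $k$-Means and $k$-Median are NP-hard to optimize, yet the distances given to them are usually only estimates of dissimilarity. An optimum that changes completely under a small error in these estimates says little about the data. It is therefore natural to ask how hard clustering is when the optimum survives such errors.

Following Bilu and Linial (2012), an instance is called $\alpha$-stable if its optimum survives stretching each distance by a factor of at most $\alpha$. In general metrics, with centres chosen among the data, exact algorithms are known for $\alpha=3$ (Awasthi et al., 2012), $\alpha=1+\sqrt2$ (Balcan and Liang, 2016) and $\alpha=2$ (Angelidakis et al., 2017). Agarwal et al. (2020) obtain near-linear time in low-dimensional Euclidean space for $\alpha$ above explicit constants. In doubling dimension $d$, Friggstad et al. (2019) handle every constant $\alpha=1+\varepsilon$ by $\rho$-swap local search with $\rho=d^{O(d)}\varepsilon^{-O(d/\varepsilon)}$. Khodamoradi et al. (2025) extend this to penalties and to instances with several optima.

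Khodamoradi et al. also study *almost stable* instances, in which a perturbation may move the optimum by a distance $\beta$. They show that these are hard to solve exactly, and ask for a solution that is both $(1+\varepsilon)$-approximate and $\beta$-close to an optimum. The known approximation schemes (Cohen-Addad et al., 2021, 2026; Driemel et al., 2026) control only the cost.

A suitable notion is that of an *$\alpha$-certified* algorithm, which returns an optimum of some $\alpha$-perturbation of its input. Makarychev and Makarychev (2020) introduced it and gave examples for $k$-Median and $k$-Means. The analysis of Friggstad et al. already implies that a $\rho$-swap local optimum is $(1+\varepsilon)$-certified; to our recollection, Makarychev and Makarychev make this observation. However, each swap takes time $n^{O(\rho)}$, and the termination bound of Friggstad et al. relies on stability. Without it, the evident bound is only pseudo-polynomial. The certified schemes for planar graph problems of Angelidakis et al. (2019) and Bumpus et al. (2024) likewise assume polynomially bounded weights.

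### 1.1 Our Contribution

Fix $d\ge1$. Let $n$ be the number of points and $|\mathcal I|$ the bit length of an instance $\mathcal I$, and write
$$T_d(\varepsilon)=2^{O_d\left((\varepsilon^{-1}\log(2/\varepsilon))^d\right)}.$$
Exponents written as $O(1)$ in our upper bounds are absolute constants. Our main result assumes nothing about stability or the aspect ratio, and only the candidate centres need to be low-dimensional.

**Theorem 1 (Certified Solution for Penalty $k$-Means and $k$-Median).** *Let $\varepsilon\in(0,1]$. Let $\mathcal I$ be any instance of $k$-Means or $k$-Median, with or without penalties, whose candidate centres lie in a subspace of doubling dimension at most $d$. In deterministic time $T_d(\varepsilon)\,|\mathcal I|^{O(1)}$ one can compute a $(1+\varepsilon)$-perturbation $\mathcal I'$ of $\mathcal I$ and an optimum solution $S$ of $\mathcal I'$. Moreover, $S$ is a $(1+\varepsilon)$-approximate solution of $\mathcal I$.*

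This strengthens Theorems 1 and 2 of Khodamoradi et al. (2025). The degree of the polynomial no longer depends on $\varepsilon$ or $d$, and $\varepsilon$ may tend to zero.

**Corollary 2 (Exact Solution for Stable Instances).** *In the setting of Theorem 1, $(1+\varepsilon)$-stable instances can be solved exactly in time $T_d(\varepsilon)\,|\mathcal I|^{O(1)}$. This is polynomial for $\varepsilon=(\log n)^{-c}$ with any constant $0<c<1/d$.*

It also answers their open problem, with no loss in $\beta$.

**Corollary 3 (Approximation Scheme for Almost Stable Instances).** *In the setting of Theorem 1, let $\mathcal I$ be $(\alpha,\beta)$-stable with $\alpha>1$ and $\beta\ge0$. In time $T_d(\min\{\varepsilon,\alpha-1\})\,|\mathcal I|^{O(1)}$ one can find a $(1+\varepsilon)$-approximate solution $S$ with $\delta^{bij}(S,O)\le\beta$ for every optimum $O$.*

Khodamoradi et al. further ask how close to one $\alpha$ can be while the problem stays tractable. They prove parameterized hardness in Euclidean space for $\alpha=1+1/\mathrm{poly}(n)$. For doubling metrics, we show that Corollary 2 has the right exponent.

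**Theorem 4 (Hardness of Stable $k$-Means and $k$-Median).** *Fix an integer $d\ge1$ and $0<\theta<d$. Assume ETH, and consider $k$-Means or $k$-Median without penalties in metrics of doubling dimension at most $d$.*

*(a) No algorithm solves all $(1+\varepsilon)$-stable instances in time $2^{O(\varepsilon^{-\theta})}|\mathcal I|^{O(1)}$.*

*(b) No polynomial-time algorithm solves all $(1+(\log n)^{-1/\theta})$-stable instances.*

The algorithm has two parts. The first is an improvement step whose error is proportional to the cost of the *reassigned* points only. It uses the decomposition of Talwar (2004), the idea of retaining badly cut centres from Cohen-Addad et al. (2021), and a pairing of centres as in Jain and Vazirani (2001). Averaging over the level at which a ball is cut follows Cohen-Addad et al. (2026), who note the bound $2^{\tilde O(\varepsilon^{-d})}$ for approximation. Driemel et al. (2026) gave approximation schemes when only the centres are doubling.

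The second part is a schedule of fees for reassignment, which makes the improvements stop after polynomially many steps. Charging for movement is the idea behind the variational principle of Ekeland (1974). Using two thresholds on consecutive scales resembles the method of Caragiannis et al. (2011) for congestion games.

For hardness, the use of strong PCPs to obtain stable instances is due to Friggstad et al. (2019) and Paradise (2020). Those PCPs have polynomial length, whereas a tight exponent needs almost linear length. We assemble a suitable version from classical algebraic tools.

## 2 Preliminaries

Let $(V,\delta)$ be a metric space. An instance $\mathcal I=(X,C,p,\delta)$ consists of data points $X$, candidate centres $C\subseteq V$, penalties $p\ge0$ and an integer $1\le k\le|C|$. Several data points may share a location in $V$. Put $n=|X|+|C|$, and let $z=1$ for $k$-Median and $z=2$ for $k$-Means. A solution is a set $S\subseteq C$ of size $k$, and its cost is $\sum_{j\in X}\min\{\delta(j,S)^z,p(j)\}$.

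An *$\alpha$-perturbation* replaces $\delta$ on $X\times C$ by any $\delta'$ with $\delta\le\delta'\le\alpha\delta$, and $p$ by any $p'$ with $p\le p'\le\alpha^zp$. The function $\delta'$ need not be a metric. We use the stability notions of Khodamoradi et al. (2025):

- $\mathcal I$ is *$\alpha$-stable* if every optimum of every $\alpha$-perturbation is an optimum of $\mathcal I$.
- $\mathcal I$ is *$(\alpha,\beta)$-stable* if $\delta^{bij}(O,O')\le\beta$ for every optimum $O$ of $\mathcal I$ and every optimum $O'$ of an $\alpha$-perturbation. Here $\delta^{bij}$ is the minimum total length of a perfect matching between the two sets.

As in their proofs, each pair in $X\times C$ is perturbed separately. If $X$ and $C$ are disjoint, $\delta'$ extends to a symmetric function. Appendix A.4 shows that, without penalties, Theorem 1 holds with a symmetric $\delta'$ even when they overlap. We treat an instance without penalties by setting $p(j)>4\max_i\delta(j,i)^z$. No solution pays such a penalty in any 2-perturbation.

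A space has doubling dimension at most $d$ if every ball is covered by $2^d$ balls of half the radius. Applying this $\lceil\log_2(2D/r)\rceil$ times gives the only property of $C$ that we need. If $Y\subseteq C$ has diameter at most $D$ and pairwise distances greater than $r$, where $r\le D$, then
$$|Y|\le(4D/r)^d.\tag{1}$$
We write $B(x,r)=\{i\in C:\delta(x,i)\le r\}$.

Distances and penalties are rational. Irrational distances, such as Euclidean ones, can first be rounded up to multiples of a tiny rational. This keeps the triangle inequality, is itself a perturbation, and changes only the constant in (1).

We represent the penalty by a dummy centre $\bot$, as Khodamoradi et al. do. A *pair* $(j,i)\in X\times(C\cup\{\bot\})$ has cost $c(j,i)=\delta(j,i)^z$ for $i\in C$, and $c(j,\bot)=p(j)$. An *assignment* is a map $\sigma:X\to C\cup\{\bot\}$ that uses at most $k$ centres of $C$. We identify it with its set of pairs, and extend functions on pairs to sets by summation. Thus
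$$c(\sigma)-c(\omega)=c(\sigma\setminus\omega)-c(\omega\setminus\sigma).$$
The minimum cost of an assignment equals the optimum cost of the instance.

## 3 Certified Algorithms for Clustering with Penalties

Our goal is an assignment that no change improves by more than a small fraction of the cost of the changed part.

**Definition 5.** An assignment $\sigma$ is *$\gamma$-stationary* if $c(\sigma)-c(\omega)\le\gamma\,c(\sigma\setminus\omega)$ for every assignment $\omega$.

A *fee function* is a function $f$ on pairs with $0\le f\le c$. The *gain* of a move from $\sigma$ to $\omega$ is
$$\Gamma_f(\sigma,\omega)=c(\sigma)-c(\omega)-f(\sigma\setminus\omega).$$
Since $\sigma\setminus\omega\subseteq(\sigma\setminus\tau)\cup(\tau\setminus\omega)$, we have
$$\Gamma_f(\sigma,\omega)\ge\Gamma_f(\sigma,\tau)+\Gamma_f(\tau,\omega).\tag{2}$$
The following procedure takes the place of a local search step. We construct it in Section 3.2.

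**Theorem 6 (Improvement Step).** *Given $\eta\in(0,1]$, an assignment $\sigma$ and a rational fee function $f$, a deterministic procedure $\mathrm{Improve}(\sigma,f)$ computes an assignment $\tau$ such that, for every assignment $\omega$,*
$$\Gamma_f(\sigma,\tau)\ \ge\ \Gamma_f(\sigma,\omega)-f(\sigma\setminus\omega)-\eta\,c(\sigma\setminus\omega).\tag{3}$$
*It runs in time $T_d(\eta)$ times a fixed polynomial in the length of its input.*

Given $\gamma\in(0,1]$, put $\eta=\gamma/6$ and $Q=4|X|$. Let $c_{\min}$ be the smallest positive cost of a pair, or $\infty$ if there is none. For a scale $R$, define the fees
$$f_R(e)=\begin{cases}0&\text{if }c(e)\le R/Q,\\ 2\eta\,c(e)&\text{if }R/Q<c(e)\le R,\\ 6\eta\,c(e)&\text{if }c(e)>R.\end{cases}$$

> **Algorithm 1: Improvement with Rising Fees**
>
> 1. Let $\sigma$ be any assignment, and set $R\gets c(\sigma)$.
> 2. While $R\ge c_{\min}$, run one *phase*:
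>    - While $\tau=\mathrm{Improve}(\sigma,f_R)$ satisfies $\Gamma_{f_R}(\sigma,\tau)>\eta R/(2Q)$, set $\sigma\gets\tau$.
>    - Set $R\gets R/Q$.
> 3. Return $\sigma$.

### 3.1 From Improvement Steps to Certified Solutions

**Lemma 7.** *Algorithm 1 returns a $\gamma$-stationary assignment after $|\mathcal I|^{O(1)}/\gamma$ calls to $\mathrm{Improve}$.*

**Proof.** We show that the following holds initially and after every phase:
$$\text{every assignment }\omega\text{ with }\Gamma_{f_R}(\sigma,\omega)>0\text{ has }c(\sigma\setminus\omega)\le R.\tag{4}$$
It holds initially because $R=c(\sigma)$. Consider a phase that starts from $\sigma_0$ at scale $R$. Put $f=f_R$ and $f'=f_{R/Q}$, and note that $f'\ge f$.

If the phase reaches $\sigma$ after $m\ge1$ moves, then (2) gives $\Gamma_f(\sigma_0,\sigma)>m\eta R/(2Q)$. By (4), $\Gamma_f(\sigma_0,\sigma)\le c(\sigma_0\setminus\sigma)\le R$. So the phase makes fewer than $2Q/\eta$ moves. Its final assignment $\sigma_1$ satisfies $\Gamma_f(\sigma_0,\sigma_1)\ge0$ and
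$$c(\sigma_1\setminus\sigma_0)\le c(\sigma_0\setminus\sigma_1)\le R.$$

Now suppose $\Gamma_{f'}(\sigma_1,\omega)>0$, and let $W=\sigma_1\setminus\omega$. By (2), $\Gamma_f(\sigma_0,\omega)>0$, so $c(\sigma_0\setminus\omega)\le R$. As $W\subseteq(\sigma_1\setminus\sigma_0)\cup(\sigma_0\setminus\omega)$, each pair in $W$ costs at most $R$.

For $R/Q^2<c(e)\le R$ we have $f'(e)=2f(e)+2\eta c(e)$. For $c(e)\le R/Q^2$ both fees vanish. Since $|W|\le Q/4$,
$$f'(W)\ge2f(W)+2\eta\,c(W)-\frac{\eta R}{2Q}.$$
The stopping rule of the phase and (3) give
$$c(\sigma_1)-c(\omega)\le2f(W)+\eta\,c(W)+\frac{\eta R}{2Q}.$$
Subtracting, $0<\Gamma_{f'}(\sigma_1,\omega)\le\eta R/Q-\eta\,c(W)$. Hence $c(W)<R/Q$, which is (4) at the next scale.

The number of phases is polynomial in $|\mathcal I|$. At the end $R<c_{\min}$, so (4) says that a move of positive gain has $c(\sigma\setminus\omega)=0$. That is impossible. Therefore $c(\sigma)-c(\omega)\le f_R(\sigma\setminus\omega)\le\gamma\,c(\sigma\setminus\omega)$ for all $\omega$. ∎

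**Proof of Theorem 1.** Decreasing $\varepsilon$ by a factor of at most 2, we may assume that $1/\varepsilon$ is an integer. Run Algorithm 1 with $\gamma=\varepsilon/20$. Its output $\sigma$ satisfies $(1-\gamma)c(\sigma\setminus\omega)\le c(\omega\setminus\sigma)$, and hence
$$c(\sigma\setminus\omega)\le(1+\varepsilon)\,c(\omega\setminus\sigma)\quad\text{for every assignment }\omega.\tag{5}$$
Form $\mathcal I'$ by multiplying $\delta(j,i)$ by $1+\varepsilon$ whenever $i\ne\sigma(j)$, and $p(j)$ by $(1+\varepsilon)^z$ whenever $\sigma(j)\ne\bot$. Pairs in $\sigma$ keep their cost, and all other costs are multiplied by $(1+\varepsilon)^z$. By (5), $\sigma$ is a cheapest assignment in $\mathcal I'$.

So any $k$-set $S\subseteq C$ containing the centres of $\sigma$ is an optimum of $\mathcal I'$. Its cost in $\mathcal I$ is at most $c(\sigma)$, and (5) gives $c(\sigma)\le(1+\varepsilon)c(\omega)$ for every $\omega$. The running time follows from Theorem 6 and Lemma 7. ∎

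Corollaries 2 and 3 follow by applying the definitions of stability to $\mathcal I'$ and $S$.

### 3.2 The Improvement Step

We first state three tools, whose proofs are in Appendix A. Assume $|C|\ge2$, as the other case is trivial. Rescale the instance so that distinct candidates are at distance at least 8. For an integer $g\ge1$, put
$$w_\ell=2^{\ell-g+2},\qquad\kappa=8\cdot36^d\cdot2^{-g}.$$

A *hierarchy* gives, for each level $\ell=0,\dots,\ell_{\max}$, a partition of $C$ into *cells* and a partition of each cell into *pieces*. The cells of each level refine those of the next, and so do the pieces. Level 0 consists of singletons, and the top level has the single cell $C$.

For $Y\subseteq C$ with $|Y|\ge2$, let $\operatorname{res}(Y)=w_\ell$, where $\ell$ is the lowest level at which $Y$ lies in one cell. For singletons let $\operatorname{res}(Y)=0$. This quantity is monotone under inclusion.

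**Lemma 8.** *One can list, in polynomial time, the support of a distribution over hierarchies with the following properties.*

*(i) A cell of level $\ell$ has at most $96^d$ children and at most $(48\cdot2^g)^d$ pieces. Each piece has diameter at most $w_\ell$.*

*(ii) For all nonempty $Y\subseteq C$ and $x>0$, we have $\Pr[\operatorname{res}(Y)>x]\le\kappa\operatorname{diam}(Y)/x$.*

**Lemma 9.** *Consider such a hierarchy and a list of weighted sets, each a union of pieces of a specified cell. A $k$-set $F\subseteq C$ that minimizes the total weight of the sets disjoint from $F$ can be found in time $2^{O_d(2^{gd})}$ times a fixed polynomial.*

**Lemma 10.** *For $k$-sets $S,O\subseteq C$ there is a bijection $\pi:S\to O$, fixing $S\cap O$ pointwise, with the following property. For every $S_0\subseteq S\setminus O$, the $k$-set $F=(O\setminus\pi(S_0))\cup S_0$ satisfies $\delta(s,F)\le3\delta(s,O)$ for all $s\in S$.*

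Fix $\sigma$ and $f$. Define discounted costs by $\tilde c(e)=c(e)-f(e)$ for $e\in\sigma$, and $\tilde c(e)=c(e)$ otherwise. Then $\Gamma_f(\sigma,\omega)=\tilde c(\sigma)-\tilde c(\omega)$. For $j\in X$ and a *threshold* $t>0$, define:

- $s_j=\sigma(j)$ if $\sigma(j)\ne\bot$, and otherwise $s_j$ is a candidate nearest to $j$;
- $K_{j,t}=\{i\in C:\tilde c(j,i)\le t^z\}$, so that $B(j,t)\subseteq K_{j,t}\subseteq B(j,t)\cup\{s_j\}$;
- $P_j=\tilde c(j,\bot)^{1/z}$.

For $F\subseteq C$ we then have
$$\min_{i\in F\cup\{\bot\}}\tilde c(j,i)=\int_0^{P_j}\mathbf 1[F\cap K_{j,t}=\emptyset]\;zt^{z-1}\,dt.$$

Given a hierarchy, we replace $K_{j,t}$ by a subset to which Lemma 9 applies. Start at the level-0 cell $\{s_j\}$. Move from the current level $\ell$ to the parent cell as long as the current cell does not contain $K_{j,t}$ and $w_{\ell+1}\le t/2$. Let $A_{j,t}$ be the final cell, and let $T^\circ_{j,t}$ be the union of its pieces that are contained in $K_{j,t}$.

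Call $t$ *exceptional* for $j$ if $\sigma(j)\in K_{j,t}\setminus T^\circ_{j,t}$. Set $T_{j,t}=\{\sigma(j)\}$ in that case, and $T_{j,t}=T^\circ_{j,t}$ otherwise. Define
$$U_j(F)=\int_0^{P_j}\mathbf 1[F\cap T_{j,t}=\emptyset]\;zt^{z-1}\,dt.$$
The set $T_{j,t}$ lies in $K_{j,t}$, and it contains $\sigma(j)$ whenever $K_{j,t}$ does. Hence
$$\min_{i\in F\cup\{\bot\}}\tilde c(j,i)\le U_j(F)\le\tilde c(j,\bot),\qquad U_j(F)\le\tilde c(j,\sigma(j))\ \text{ if }\sigma(j)\in F.\tag{6}$$

**Lemma 11.** *Let $x=\min\{t/2,\operatorname{res}(K_{j,t}\cup\{s_j\})\}$.*

*(a) If $a\in C$ satisfies $\delta(j,a)+x\le t$ and $\operatorname{res}(\{a,s_j\})\le t/2$, then $a\in T^\circ_{j,t}$.*

*(b) If $t$ is exceptional, then $s_j=\sigma(j)$ and $\tilde c(j,s_j)^{1/z}\le t<\delta(j,s_j)+x$.*

**Proof.** Let $\ell$ be the level of $A_{j,t}$. Its pieces have diameter at most $x$. This is clear for $\ell=0$. Otherwise the last move shows that $w_\ell\le t/2$ and that $K_{j,t}\cup\{s_j\}$ lies in no cell of level $\ell-1$, so $w_\ell\le x$.

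For (a), the climb stopped for one of two reasons. Either $A_{j,t}\supseteq K_{j,t}\ni a$, or $w_{\ell+1}>t/2\ge\operatorname{res}(\{a,s_j\})$. In both cases $a\in A_{j,t}$. The piece of $a$ lies in $B(j,t)\subseteq K_{j,t}$, as required.

In (b), the lower bound says that $s_j\in K_{j,t}$. The upper bound follows from (a) with $a=s_j$. ∎

**Proof of Theorem 6.** Choose the least $g$ with $\kappa\le1/2$ and $8000\,\kappa(1+\ln(1/\kappa))\le\eta$. Then $2^g=O_d(\eta^{-1}\log(2/\eta))$.

The set $T_{j,t}$ changes only when $t^z$ crosses some $\tilde c(j,i)$ or $t$ crosses some $2w_\ell$. So $U=\sum_jU_j$ is an objective of the kind in Lemma 9, with polynomially many sets and rational weights. The procedure minimizes $U$ for every hierarchy of Lemma 8 and keeps the $k$-set $F^*$ of least value. It returns the assignment $\tau$ that sends each point to its $\tilde c$-cheapest option in $F^*\cup\{\bot\}$. This takes the stated time. By (6), $\tilde c(\tau)\le U(F)$ for every listed hierarchy and every $k$-set $F$.

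Fix an assignment $\omega$. Let $S$ and $O$ be $k$-sets containing the centres of $\sigma$ and $\omega$, and put $D_s=\delta(s,O)$. Draw a random hierarchy. Call $s\in S\setminus O$ *bad* if $\operatorname{res}(B(s,3D_s))>D_s$. By Lemma 8(ii), this has probability at most $6\kappa$.

Let $F$ be the set of Lemma 10, with $S_0$ the set of bad centres. Then $F\supseteq S\cap O$, and $\Pr[o\notin F]\le6\kappa$ for each $o\in O$.

If $\omega(j)=\sigma(j)$ or $\omega(j)=\bot$, then (6) gives $U_j(F)\le\tilde c(j,\omega(j))$. Now let $o=\omega(j)\in C$ differ from $\sigma(j)$, and put
$$r=\max\{c(j,\sigma(j)),c(j,o)\}^{1/z}.$$
Both $o$ and $s_j$ are within distance $r$ of $j$. Say that a threshold $t\le P_j$ is *paid* if $F\cap T_{j,t}=\emptyset$.

**i) No threshold $t>14r$ is paid.** If $\sigma(j)=\bot$, this holds because $P_j\le r$. Otherwise let $s=\sigma(j)$. We claim that some $a\in F$ has $\delta(j,a)\le7r$ and $\operatorname{res}(\{a,s\})\le2r$.

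If $s\in F$, take $a=s$. If not, then $s$ lies in $S\setminus O$ and is not bad. Lemma 10 gives $a\in F\cap B(s,3D_s)$, and $D_s\le\delta(s,o)\le2r$. This proves the claim. Since $x\le t/2$ in Lemma 11, a threshold $t>14r$ is not exceptional and has $a\in T_{j,t}$.

In particular, $U_j(F)\le(14r)^z$ always. If $r=0$ this gives $U_j(F)=0$, so assume $r>0$.

**ii) Thresholds $t\le14r$.** Let $y=\operatorname{res}(B(j,14r))$. This ball contains $K_{j,t}$, $s_j$ and $o$. Suppose that $o\in F$. By Lemma 11, a paid threshold either satisfies $t<\delta(j,o)+2y$, or is exceptional and lies in $[\tilde c(j,s_j)^{1/z},\,\delta(j,s_j)+y)$.

The interval $[0,\delta(j,o)]$ contributes at most $c(j,o)$ to $U_j(F)$. The exceptional thresholds up to $\delta(j,s_j)$ contribute at most $f(j,\sigma(j))$. The remaining paid thresholds have total length at most $3\min\{y,14r\}$. So, when $o\in F$,
$$U_j(F)\le c(j,o)+f(j,\sigma(j))+3z(14r)^{z-1}\min\{y,14r\}.$$
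By Lemma 8(ii),
$$\mathbf E\min\{y,14r\}\le\int_0^{14r}\min\Big\{1,\frac{28\kappa r}{x}\Big\}\,dx=28\kappa r\Big(1+\ln\frac1{2\kappa}\Big).$$
The event $o\notin F$ adds at most $6\kappa(14r)^z$ to the expectation. Since $14^z(6z+6)\le3528$, the choice of $g$ yields
$$\mathbf E\,U_j(F)\le c(j,o)+f(j,\sigma(j))+\frac\eta2\,r^z.$$

Here $c(j,o)=\tilde c(j,o)$ and $r^z\le c(j,\sigma(j))+c(j,o)$. Summing over all $j$,
$$\tilde c(\tau)\le\mathbf E\,U(F)\le\tilde c(\omega)+f(\sigma\setminus\omega)+\frac\eta2\big(c(\sigma\setminus\omega)+c(\omega\setminus\sigma)\big).$$
If $c(\omega)\le c(\sigma)$, then $c(\omega\setminus\sigma)\le c(\sigma\setminus\omega)$, and (3) follows. Taking $\omega=\sigma$ shows that $\Gamma_f(\sigma,\tau)\ge0$. This also settles the case $c(\omega)>c(\sigma)$, where the right side of (3) is negative. ∎

## 4 Hardness of Stable $k$-Means and $k$-Median in Doubling Metrics

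Doubling dimension $d$ leaves room for about $L^d$ points with distances between 1 and $L$. If we place the data points and the candidates in two such sets, each distance across can be chosen freely from $\{L,L+1\}$. This encodes a formula of size about $L^d$ at relative precision $1/L$.

For stability, an assignment that violates few clauses must be repairable by few changes. The next lemma, proved in Appendix C, provides this.

**Lemma 12.** *Fix $\zeta>0$. For all large $M$, a 3-CNF formula $\varphi$ with $M$ clauses can be transformed in polynomial time into a CNF formula $\psi$ such that:*

*(i) $\psi$ has at most $M^{1+\zeta}$ variables and clauses, and each variable occurs in at most $M^\zeta$ clauses;*

*(ii) $\psi$ is satisfiable if and only if $\varphi$ is;*

*(iii) if $\psi$ is satisfiable, every truth assignment that violates $u$ clauses is within Hamming distance $M^\zeta u$ of a satisfying one.*

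**Proof of Theorem 4.** Choose $\zeta>0$ with $\theta\big((1+\zeta)/d+3\zeta\big)<1$. Given $\varphi$, construct $\psi$, and let $k$ be its number of variables. Let $C$ be the set of its $2k$ literals. Let $X$ consist of the clauses of $\psi$ and one clause $v\vee\bar v$ for each variable $v$. Each literal lies in at most $\Lambda=\lceil M^\zeta\rceil+1$ members of $X$.

**The metric.** Let $b$ be the least integer with $2^{db}\ge\max\{|X|,|C|\}$, and put $L=2^{b+1}$. On each of the two sides $X$ and $C$, label the points by distinct words of length $b$ over an alphabet of size $2^d$.

Two distinct points on the same side are at distance $2^{b-s}$, where $s$ is the length of their longest common prefix. For $j\in X$ and $i\in C$, let $\delta(j,i)=L$ if literal $i$ occurs in clause $j$, and $\delta(j,i)=L+1$ otherwise. Each side is an ultrametric with nonzero distances in $[2,L/2]$, and distances across differ by at most 1. So $\delta$ is a metric.

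Consider a ball of radius $r$. If $r<2$, it is a single point. If $r\ge L$, it is covered by the two sides, each of diameter at most $r/2$. Otherwise $2^a\le r<2^{a+1}$ with $1\le a\le b$. The ball then consists of the points of one side with a given prefix of length $b-a$. The next letter splits it into at most $2^d$ sets of diameter at most $r/2$. So the doubling dimension is at most $d$.

Let $u(S)$ be the number of members of $X$ that contain no literal of $S$. The cost of $S$ is
$$|X|L^z+u(S)\big((L+1)^z-L^z\big).$$
The $k$-sets with $u(S)=0$ are exactly the satisfying assignments of $\psi$.

**Stability.** Suppose that $\psi$ is satisfiable, and put $\varepsilon=1/(12L\Lambda^3)$. We show that a solution $S$ with $u=u(S)>0$ is not optimal in any $(1+\varepsilon)$-perturbation.

At most $u$ variables have no literal in $S$, and equally many have both. Add one literal of each variable of the first kind, and delete one of each of the second. The resulting truth assignment violates at most $(\Lambda+1)u$ clauses. By Lemma 12(iii), there is a solution $O$ with $u(O)=0$ and
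$$|S\setminus O|\le u+(\Lambda-1)(\Lambda+1)u=\Lambda^2u.$$

Put $\chi=3\varepsilon L^z=L^{z-1}/(4\Lambda^3)$. After the perturbation, serving a clause by one of its own literals costs between $L^z$ and $L^z+\chi$. Serving it by any other literal costs at least $L^z+L^{z-1}$.

Now replace $S$ by $O$. Each of the $u$ clauses missed by $S$ saves at least $L^{z-1}-\chi$. Every other clause was served by one of its own literals. It loses at most $\chi$, and it loses nothing unless that literal is in $S\setminus O$. At most $\Lambda^3u$ clauses contain such a literal. The net saving is at least
$$u\,(L^{z-1}-\chi-\Lambda^3\chi)\ge uL^{z-1}/2>0.$$
Thus every optimum of the perturbation has $u=0$, and the instance is $(1+\varepsilon)$-stable.

**Running time.** We have $1/\varepsilon=O(M^{(1+\zeta)/d+3\zeta})$, so $\varepsilon^{-\theta}=o(M)$. Suppose that an algorithm as in (a) exists. Run it for its allotted time, and accept if it returns a $k$-set $S$ with $u(S)=0$. This decides $\varphi$ in time $2^{o(M)}$, contradicting ETH (Theorem 14).

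For (b), replace each data point by $2^{\lceil\varepsilon^{-\theta}\rceil}$ copies at the same location. The numbers of points that save and that lose above are multiplied by the same factor, so the stability proof still applies. Now $(\log_2n)^{-1/\theta}\le\varepsilon$, while the instance has size $2^{o(M)}$. A polynomial-time algorithm would again contradict ETH. ∎

## 5 Conclusion

In doubling dimension $d$, finding an optimum of some $(1+\varepsilon)$-perturbation takes time exponential only in $\tilde O(\varepsilon^{-d})$, with or without penalties. Under ETH the exponent $d$ is needed already for stable instances. The same algorithm approximates almost stable instances in cost and in structure.

Our hard instances are not Euclidean, and they may have several optima, as the definition of stability allows. In $\mathbb R^d$, Cohen-Addad et al. (2026) show that the exponent for approximation is $d-1$ under Gap-ETH.

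**Open Problem:** Is $d-1$ also the right exponent for certified clustering, and for stable instances, in $\mathbb R^d$?

## References

- P. K. Agarwal, H.-C. Chang, K. Munagala, E. Taylor, E. Welzl. Clustering under perturbation stability in near-linear time. arXiv:2009.14358, 2020.
- H. Angelidakis, K. Makarychev, Y. Makarychev. Algorithms for stable and perturbation-resilient problems. *STOC*, 2017.
- H. Angelidakis, P. Awasthi, A. Blum, V. Chatziafratis, C. Dan. Bilu–Linial stability, certified algorithms and the independent set problem. *ESA*, 2019.
- P. Awasthi, A. Blum, O. Sheffet. Center-based clustering under perturbation stability. *Inf. Process. Lett.*, 2012.
- L. Babai, L. Fortnow, L. Levin, M. Szegedy. Checking computations in polylogarithmic time. *STOC*, 1991.
- M.-F. Balcan, Y. Liang. Clustering under perturbation resilience. *SIAM J. Comput.*, 2016.
- E. Ben-Sasson, M. Sudan. Robust locally testable codes and products of codes. *Random Struct. Algorithms*, 2006.
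- E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 2008.
- Y. Bilu, N. Linial. Are stable instances easy? *Combin. Probab. Comput.*, 2012.
- B. M. Bumpus, B. M. P. Jansen, J. Venne. Fixed-parameter tractable certified algorithms for covering and dominating in planar graphs and beyond. *SWAT*, 2024.
- I. Caragiannis, A. Fanelli, N. Gravin, A. Skopalik. Efficient computation of approximate pure Nash equilibria in congestion games. *FOCS*, 2011.
- V. Cohen-Addad, A. E. Feldmann, D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *J. ACM*, 2021.
- V. Cohen-Addad, Karthik C. S., D. Saulpic, C. Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. arXiv:2603.09846, 2026.
- A. Driemel, J. Höckendorff, I. Psarros, C. Sohler, D. Yue. Near linear time approximation schemes for clustering of partially doubling metrics. arXiv:2603.24336, 2026.
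- I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.
- Z. Friggstad, K. Khodamoradi, M. R. Salavatipour. Exact algorithms and lower bounds for stable instances of Euclidean $k$-means. *SODA*, 2019.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.
- K. Jain, V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 2001.
- K. Khodamoradi, F. Mansouri, S. Zilles. The computational complexity of almost stable clustering with penalties. arXiv:2510.03143, 2025.
- K. Makarychev, Y. Makarychev. Certified algorithms: worst-case analysis and beyond. *ITCS*, 2020.
- O. Paradise. Smooth and strong PCPs. *ITCS*, 2020.
- A. Polishchuk, D. A. Spielman. Nearly-linear size holographic proofs. *STOC*, 1994.
- K. Talwar. Bypassing the embedding: algorithms for low dimensional metrics. *STOC*, 2004.
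- M. Viderman. A combination of testability and decodability by tensor products. *Random Struct. Algorithms*, 2015.

## Appendix A. Omitted Proofs of Section 3

### A.1 Proof of Lemma 8

Let $N_\ell=C$ for $\ell\le0$. For $\ell\ge1$, let $N_\ell$ be a maximal subset of $N_{\ell-1}$ with pairwise distances greater than $2^\ell$. Map each point of $N_{\ell-1}$ to a nearest point of $N_\ell$. Composing these maps gives $\nu_\ell:C\to N_\ell$ with $\delta(a,\nu_\ell(a))<2^{\ell+1}$, where $\nu_\ell$ is the identity for $\ell\le0$. The nets are single points from level $\ell_{\max}=\lceil\log_2\operatorname{diam}(C)\rceil$ on.

Fix an order of $C$, and draw one number $\xi$ uniformly from $[2,4)$. Let $\mu_\ell(a)$ be the first point of $N_\ell$ within distance $\xi2^\ell$ of $a$. Two points share a cell of level $\ell$ if their values of $\mu_{\ell'}$ agree for all $\ell'\ge\ell$. They share a piece if their values of $\nu_{\ell-g}$ agree as well.

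Cells and pieces are nested. Cells of level $\ell$ have diameter less than $2^{\ell+3}$, so level 0 consists of singletons. The hierarchy changes only when $\xi$ crosses a number $\delta(a,a')/2^\ell\in[2,4)$. Each pair of candidates gives one such number, so there are $O(|C|^2)$ hierarchies to list.

(i) Pieces have diameter less than $2\cdot2^{\ell-g+1}=w_\ell$. On a cell of level $\ell$, the values of $\mu_{\ell-1}$ and of $\nu_{\ell-g}$ lie within distance $2^{\ell+1}$ of the cell. So each of these two sets of values has diameter at most $12\cdot2^\ell$. Applying (1) in $N_{\ell-1}$ and in $N_{\ell-g}$ gives the two counts.

(ii) Assume $|Y|\ge2$, and let $r=\operatorname{diam}(Y)$. We claim that $Y$ is split at level $\ell$ with probability at most $36^dr/2^\ell$. We may assume $r\le2^\ell$.

If $\mu_{\ell'}$ is not constant on $Y$ for some $\ell'\ge\ell$, then some $a\in N_{\ell'}$ satisfies
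$$\min_{y\in Y}\delta(a,y)\le\xi2^{\ell'}<\max_{y\in Y}\delta(a,y).$$
The points $a$ for which this can happen form a set of diameter at most $9\cdot2^{\ell'}$. By (1) there are at most $36^d$ of them. For each, the probability is at most $r/2^{\ell'+1}$. Summing over $\ell'\ge\ell$ proves the claim.

Take the largest integer $\ell$ with $w_\ell\le x$, so that $2^{-\ell}<8\cdot2^{-g}/x$. If $\operatorname{res}(Y)>x$, then $Y$ is split at level $\ell$. The claim gives (ii). ∎

### A.2 Proof of Lemma 9

Attach each weighted set to its cell. The table has an entry for each cell $A$, each set $\Pi$ of its pieces, and each $0\le k'\le k$. The entry is a minimum over the sets $F\subseteq A$ of size $k'$ that meet exactly the pieces in $\Pi$. The quantity minimized is the weight of the sets that are disjoint from $F$ and attached to $A$ or its descendants.

Entries at level 0 are immediate. For a higher cell $A$, enumerate a set of pieces for every child. By Lemma 8(i) there are $2^{O_d(2^{gd})}$ choices. As pieces are nested, a choice determines $\Pi$, and hence the contribution of the sets attached to $A$. For each choice, distribute $k'$ among the children by adding one child at a time, with $O(k^2)$ operations per child. The answer is the best entry of the top cell with $k'=k$. ∎

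### A.3 Proof of Lemma 10

For $o\in O$, let $\phi(o)$ be a nearest point of $S$. For $s\in\phi(O)$, let $\pi(s)$ be a point of $\phi^{-1}(s)$ nearest to $s$. This map is injective and fixes $S\cap O$. Extend it arbitrarily to a bijection $S\to O$. Then $F$ has size $k$, and it contains $s'$ or $\pi(s')$ for every $s'\in S$.

Given $s\in S$, let $o\in O$ be nearest to $s$, and put $s'=\phi(o)$. Then
$$\delta(s',\pi(s'))\le\delta(s',o)\le\delta(s,o).$$
So both $s'$ and $\pi(s')$ are within distance $3\delta(s,O)$ of $s$. ∎

### A.4 Symmetric Perturbations

**Proposition 13.** *Let $X,C\subseteq V$ be sets that may overlap. Without penalties, Theorem 1 holds with a symmetric function $\delta'$.*

**Proof.** Let $\sigma$ be the assignment in the proof of Theorem 1, with $\gamma=\varepsilon/20$. Stationarity under moves of a single point shows two things: $\sigma$ does not use $\bot$, and $\sigma(s)=s$ for each of its centres $s\in X$. Let $\delta'(x,y)=\delta(x,y)$ if $\sigma(x)=y$ or $\sigma(y)=x$. Otherwise let $\delta'(x,y)=(1+\varepsilon)\delta(x,y)$.

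Call a pair $(s,x)$ *reversed* if $\sigma(x)=s\ne x$, and call $(x,s)$ its *mirror*. Among the optimal assignments for $\delta'$, choose $\omega$ with the fewest reversed pairs. By optimality, $\omega(x)=x$ for each of its centres $x\in X$. So the reversed pairs of $\omega$ lie in $\omega\setminus\sigma$, and their mirrors lie in $\sigma\setminus\omega$. Let $W$ be the total cost of these reversed pairs, and write
$$c(\sigma\setminus\omega)=a+W,\qquad c(\omega\setminus\sigma)=b+W.$$

Let $(s,x)\in\omega$ be reversed. Some $y\notin\{s,x\}$ has $\omega(y)=x$. Otherwise, moving the centre of the cluster $\{s,x\}$ to $s$ would keep the cost and remove a reversed pair. The pair $(y,x)$ is counted in $b$, since $x$ is not a centre of $\sigma$ and $\sigma(x)\ne y$. The pair $(y,\sigma(y))$ is counted in $a$, since $y$ is not a centre of $\omega$.

Stationarity under moving $x$ to $\sigma(y)$ gives
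$$(1-\gamma)\,c(x,s)\le c(x,\sigma(y))\le2\big(c(y,x)+c(y,\sigma(y))\big).$$
Distinct reversed pairs have distinct $x$, and hence distinct $y$. Thus $W\le4(a+b)$. Stationarity now gives $a-b\le\gamma(a+W)\le5\gamma(a+b)$, so $a\le(1+\varepsilon)b$. Under $\delta'$, the cost of $\sigma$ minus that of $\omega$ is $a-(1+\varepsilon)^zb\le0$. ∎

## Appendix B. Tools for Reduction Proofs

ETH states that, for some $s>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{sN})$. We use the following consequence.

**Theorem 14 (Impagliazzo et al., 2001).** *Under ETH, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $2^{o(M)}$.*

The next two lemmas are known, and we prove them in the form we need. The first is the classical routing argument for Beneš networks.

**Lemma 15.** *Let $H$ be a finite set. Any permutation $\pi$ of $H^m$ can be written, in polynomial time, as a composition of $2m-1$ permutations that change only coordinate $1,2,\dots,m,\dots,2,1$, respectively.*

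**Proof.** The case $m=1$ is trivial. Write $x'$ for $x$ without its first coordinate. The bipartite multigraph with an edge from $x'$ to $\pi(x)'$ for each $x\in H^m$ is $|H|$-regular. By König's theorem, it has a proper edge colouring with colour set $H$.

First replace the first coordinate of $x$ by the colour of its edge. Within each colour, $x'\mapsto\pi(x)'$ is a permutation of $H^{m-1}$, which we realize by induction. Finally replace the first coordinate by $\pi(x)_1$. ∎

Let $\mathbb F$ be a field of size $q$. By induction on $s$, a nonzero polynomial in $s$ variables with all individual degrees at most $q/2$ is nonzero on at least $(q/2)^s$ points. The proof below follows Ben-Sasson and Sudan (2006) and Viderman (2015).

**Lemma 16.** *Fix $m\ge2$ and let $q\ge2D$. Call a polynomial small if all its individual degrees are less than $D$. Suppose that $A:\mathbb F^m\to\mathbb F$ restricts to a small polynomial on all but $u$ axis-parallel lines. Then $A$ differs from a small polynomial in $O_m(qu)$ points.*

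**Proof.** Let $m=2$. If $u>q/2$, the bound is trivial. Otherwise interpolate a small polynomial through $D$ good rows. It agrees with $A$ at $D$ points of each good column, and hence on the whole column. This leaves at most $qu$ points.

Let $m\ge3$. For each hyperplane $\Pi=\{x_i=a\}$, let $G_\Pi$ be a small polynomial closest to $A$ on $\Pi$. An *error* is a pair $(\Pi,x)$ with $x\in\Pi$ and $G_\Pi(x)\ne A(x)$. Each axis-parallel line lies in $m-1$ such hyperplanes. By induction, the number of errors is $E=O(qu)$.

Two non-parallel hyperplanes *conflict* if their polynomials differ on their intersection. They then differ on at least $(q/2)^{m-2}$ points, each of which gives an error. An error arises in this way from at most $m-1$ conflicts. So there are $O(E/q^{m-2})$ conflicts. Call a hyperplane *heavy* if it is in at least $q/4$ conflicts, and *light* otherwise. There are $O(E/q^{m-1})$ heavy hyperplanes.

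Suppose that $\Pi$ and $\Pi'$ conflict, and pick a third coordinate $i$. The difference of their polynomials on $\Pi\cap\Pi'$ vanishes identically for fewer than $D$ values of $x_i$. Each of the other values, of which there are at least $q/2$, gives a hyperplane that conflicts with $\Pi$ or $\Pi'$. So one of the two is heavy. In other words, light hyperplanes never conflict.

If more than $q/2$ hyperplanes are heavy, then $q^m=O(E)$ and we are done. Otherwise interpolate a small polynomial $G$ through the polynomials of $D$ light hyperplanes $\{x_1=a\}$. On each light hyperplane $\Pi=\{x_2=a\}$, it agrees with $G_\Pi$ for $D$ values of $x_1$, and hence everywhere. So $G$ and $A$ differ in at most $E+q^{m-1}\cdot O(E/q^{m-1})=O(qu)$ points. ∎

## Appendix C. Omitted Proofs of Section 4

### C.1 Proof of Lemma 12

We combine low-degree extensions (Babai et al., 1991), routing (Polishchuk and Spielman, 1994) and the test for vanishing on a subcube (Ben-Sasson and Sudan, 2008).

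Fix an integer $m\ge2$ with $6/(m-1)<\zeta$. Constants below may depend on $m$. Let $h=\max\{3,\lceil M^{1/(m-1)}\rceil\}$, and let $\mathbb F$ be a field whose size $q\in[18h,36h)$ is a power of two. Fix $H\subseteq\mathbb F$ of size $h$ and distinct $b_1,b_2,b_3\in H$. Put $Z(y)=\prod_{b\in H}(y-b)$.

The *extension* of a function on $H^m$ is the polynomial with individual degrees less than $h$ that agrees with it. Write $x^{i\to b}$ for $x$ with coordinate $i$ replaced by $b$.

**The checks.** Repeating literals and clauses if necessary, index the clauses of $\varphi$ by $y\in H^{m-1}$, with three literals each. The *slot* $(b_i,y)$ stands for the $i$-th literal of clause $y$. Let $v$ be the extension of the function that is 1 on slots of positive literals and 0 elsewhere on $H^m$.

Let $\pi$ permute the slots of each variable in one cycle, and fix the other points of $H^m$. By Lemma 15, $\pi=\pi_1\circ\dots\circ\pi_T$ with $T=2m-1$, where $\pi_t$ changes only one coordinate $i_t$. For $b\in H$, let $I_{t,b}$ be the extension of the indicator of $\pi_t(x)_{i_t}=b$.

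The unknowns are tables $A_0,\dots,A_{T-1}$, and tables $G_{t,i}$ for $0\le t\le T$ and $1\le i\le m$. Each is a function $\mathbb F^m\to\mathbb F$. With $A_T=A_0$, define
$$\Phi_0(x)=\prod_{i=1}^3\big(A_0(x^{1\to b_i})-v(x^{1\to b_i})\big),$$
$$\Phi_t(x)=A_t(x)-\sum_{b\in H}I_{t,b}(x)\,A_{t-1}(x^{i_t\to b})\qquad(1\le t\le T).$$
There are two kinds of checks:

- For each table and each axis-parallel line, the table has degree less than $3h$ on that line.
- For each $0\le t\le T$ and $x\in\mathbb F^m$, the equation $\Phi_t(x)=\sum_iZ(x_i)G_{t,i}(x)$ holds.

There are $O(q^m)$ entries and checks. Each check reads $O(q)$ entries, and each entry is read by $O(q)$ checks.

**Equivalence.** If all checks pass, every $\Phi_t$ vanishes on $H^m$. Then $A_t=A_{t-1}\circ\pi_t$ on $H^m$, so $A_0=A_0\circ\pi$ there. Hence all slots of a variable carry the same value. Set the variable to true exactly when this value is 1. Since $\Phi_0$ vanishes on $H^m$, every clause is satisfied.

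Conversely, write a satisfying assignment into the slots, with zeros elsewhere, to get a function $a$ on $H^m$. Let $A_t$ be the extension of $a\circ\pi_1\circ\dots\circ\pi_t$. Each $\Phi_t$ then has individual degrees less than $3h$ and vanishes on $H^m$. Divide it successively by $Z(x_1),\dots,Z(x_m)$. The remainder has individual degrees less than $h$ and vanishes on $H^m$, so it is zero. With the quotients as the tables $G_{t,i}$, all checks pass.

**Repair.** Suppose that $\varphi$ is satisfiable and that given tables fail at most $u$ checks. By Lemma 16 with $D=3h$, changing $O(qu)$ entries makes every table a small polynomial. After this, $O(q^2u)$ checks fail.

Each difference $\Phi_t-\sum_iZ(x_i)G_{t,i}$ is now a polynomial with individual degrees less than $9h\le q/2$. If all of them are zero, every check passes. Otherwise at least $(q/2)^m$ checks fail, so $q^m=O(q^2u)$. In that case overwrite all the tables by ones that pass. In both cases, $O(q^2u)$ changes make all checks pass.

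**The formula.** Encode each entry by $\log_2q$ bits. A line check consists of at most $q$ linear equations in $q$ entries, and each other check takes $O(q)$ field operations. So every check has a Boolean circuit of fan-in two and size $O(q^3)$.

Give each gate of each circuit its own variable. Let $\psi$ contain the $O(1)$ clauses that define each gate, and a unit clause for each output. This proves (ii). The formula has size $O(q^{m+3})$, and each variable occurs in $O(q^4)$ clauses.

If a truth assignment violates $u$ clauses, its tables fail at most $u$ checks. When $\psi$ is satisfiable, repair the tables by changing $O(q^2u)$ entries. Then recompute the gates of the $O(q^3u)$ checks that read a changed entry or had a violated clause. This satisfies $\psi$ and changes $O(q^6u)$ variables.

Since $q=O(M^{1/(m-1)})$ and $6/(m-1)<\zeta$, properties (i) and (iii) hold for all large $M$. ∎
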